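\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand{\d}{\mathrm{d}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Riccati equations and regular feedback for conservative single-input systems: a spectral characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For optimizable systems with a skew-adjoint generator and an admissible scalar input, we determine from the eigenvalues alone whether Linear-Quadratic (LQ) optimal control can be described by the Weiss--Weiss Riccati equation. Among regular, exactly observable outputs, the equation holds for at least one if and only if the eigenfrequencies either have a density bounded away from zero, or have density zero and are balanced between the two half-axes. Its input weight differs from the classical one exactly in the first case. It holds for all such outputs if and only if the reciprocals of the nonzero eigenfrequencies are absolutely summable. We also prove that a system of this class is stabilizable by regular state feedback if and only if its eigenfrequencies are balanced and obey a Weyl law whose density is a Muckenhoupt $A_2$ weight.
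\end{abstract}

\section{Introduction}\label{sec:Intro}

In Linear-Quadratic (LQ) optimal control, one is given a system
\begin{equation}
\dot x(t)=Ax(t)+Bu(t),\qquad y(t)=Cx(t)+Du(t),\qquad x(0)=x_0,
\label{System}
\end{equation}
on a Hilbert space $X$, and one looks for the input that minimizes
\begin{equation}
J(x_0,u)=\int_0^\infty \Vert u(t)\Vert^2+\Vert y(t)\Vert^2\,\d t.
\label{Cost}
\end{equation}
The minimum is a quadratic form $\langle \Pi x_0,x_0\rangle$. For bounded $B$ and $C$, the operator $\Pi$ solves the classical algebraic Riccati equation. Under boundary control that equation can be false \cite{WZ}. The replacement found by M.~Weiss and G.~Weiss \cite{WW} and by Staffans \cite{St98} reads
\begin{equation}
2\Re\langle Ax,\Pi x\rangle+\Vert Cx\Vert^2
=\big\langle(\Omega^*\Omega)^{-1}(B^*_\Lambda\Pi+D^*C)x,(B^*_\Lambda\Pi+D^*C)x\big\rangle,
\quad x\in D(A).
\label{Riccati}
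\end{equation}
Here $B^*_\Lambda$ is the Yosida extension of $B^*$, and $\Omega$ is the limit at $+\infty$ of a spectral factor $\chi$ of the Popov function.

The derivation of \eqref{Riccati} assumes that this limit exists, in other words that $\chi$ is \emph{regular}. This is a hypothesis on the solution of the problem and not on its data, and it can fail \cite{WW}. Hastir, Jacob and Zwart \cite{HJZ}, building on \cite{HJZ2}, verified it for a class of hyperbolic PDEs with one propagation speed. They found $\Omega^*\Omega=I+D^*D+B_d^*\Pi_dB_d$, where $B_d$ comes from the boundary conditions and $\Pi_d$ solves a discrete-time matrix Riccati equation. Their result raises two questions. Which property of a system makes \eqref{Riccati} available? And what does the gap $\Omega^*\Omega-I-D^*D$ measure? Since \eqref{Riccati} yields a regular feedback, there is a more basic third question: which systems can be stabilized by a regular feedback at all?

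The general theory bypasses these questions by changing the equation. The integral Riccati equation \cite{M16} and the operator node, or Lur'e, equation \cite{OS,Reis} need no regularity. Stabilizability by regular feedback was introduced in \cite{R93} and compared with optimizability in \cite{WR}. Mikkola \cite{M06,M16} proved that every optimizable system has a well-posed stabilizing feedback. He also showed that the algebraic equation corresponds to regularity of the optimal feedback. Neither result says when a regular feedback exists. For single-input systems, feedbacks have been constructed by spectral assignment \cite{Ru,Sun,R89,XS} and by $F$-equivalence \cite{HL}, under hypotheses on the eigenvalues or on their displacement. Gramian feedbacks \cite{Ko} need no such hypotheses, but come without a regularity statement.

Here we answer the three questions for all optimizable systems with a skew-adjoint generator and an admissible scalar input. Outputs are assumed to be regular and exactly observable. The spectrum of such a system is $i\Gamma$, with $\Gamma\subset\mathbb R$ separated. Theorems~\ref{thm:Stab} and~\ref{thm:Riccati} give the following equivalences, whose terms are explained in Definition~\ref{def:Density}.
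\begin{center}
\small
\begin{tabular}{l|l}
Property of the system & Property of $\Gamma$\\ \hline
A stabilizing regular feedback exists & balanced, with a Weyl density in $A_2$\\
\eqref{Riccati} holds for some output, with $\Omega^*\Omega\ne I+D^*D$ & a Weyl density bounded away from $0$\\
\eqref{Riccati} holds for some output, with $\Omega^*\Omega=I+D^*D$ & balanced, with Weyl density $0$\\
\eqref{Riccati} holds for every output & $\sum_{\omega\in\Gamma}(1+|\omega|)^{-1}<\infty$
\end{tabular}
\end{center}
No asymptotic formula for the eigenvalues is assumed. Our class meets that of \cite{HJZ} in the lossless scalar transport equation, but does not contain it.

Several tools are classical. Moving eigenvalues by an infinite product is standard in spectral assignment. The class $A_2$ enters through the theorems of Helson and Szeg\H{o} \cite{HS} and of Hunt, Muckenhoupt and Wheeden \cite{HMW}. Rescaled counting measures are used as in Azarin's theory of limit sets \cite{Az}, and our balance condition is a relative of Lindel\"of's condition on the zeros of entire functions. Lemma~\ref{lem:Local} and the moment matching in Proposition~\ref{prop:Shifts} adapt ideas of Pommerenke and Vitushkin on analytic capacity, see \cite{Ga72}.

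Section~\ref{sec:Class} describes the system class and its LQ problem. Regular stabilizability is characterized in Section~\ref{sec:Stab}, and the Riccati equation is treated in Section~\ref{sec:Riccati}. Section~\ref{sec:Ex} contains examples and Section~\ref{sec:Persp} lists open questions.

\section{System class and linear-quadratic optimal control}\label{sec:Class}

Throughout, $A$ is skew-adjoint on a complex Hilbert space $X\neq\{0\}$, the input space is $\mathbb C$, and $B\in X_{-1}$ is an admissible control operator. The pair $(A,B)$ is \emph{optimizable}: for each $x_0$ there is $u\in\mathrm L^2(0,\infty)$ for which $x\in\mathrm L^2(0,\infty;X)$. For admissibility and well-posed systems, see \cite{Sta05,TW}.

We write $s=\sigma+i\xi$, $\mathbb C_+=\{\sigma>0\}$ and $f^\#(s)=\overline{f(-\bar s)}$. The notation $a\lesssim b$ means that $a$ is at most a constant multiple of $b$, and $a\asymp b$ means $a\lesssim b\lesssim a$. The mean of $w$ over an interval $I$ is $\langle w\rangle_I$.

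A complex Radon measure $\mu$ on $\mathbb R$ is called \emph{tame} if $|\mu|(I)\lesssim1+|I|$ for all intervals $I$. For such a measure and $s\in\mathbb C_+$ we set
\[
\cP\mu(s)=\int\frac{\sigma\,\d\mu(\tau)}{|s-i\tau|^2},\qquad
\cC\mu(s)=\int\kappa(s,\tau)\,\d\mu(\tau),\qquad
\kappa(s,\tau)=\frac1{s-i\tau}-\frac1{1-i\tau}.
\]
Functions are identified with measures. Note that $\cP\mu$ is bounded on $\sigma\ge1$.

\subsection{System theoretic properties}

\begin{lemma}\label{lem:Normal}
After a bounded invertible change of coordinates,
\begin{equation}
X=\ell^2(\Gamma),\qquad \dot x_\omega=i\omega x_\omega+u\quad(\omega\in\Gamma),
\label{Modal}
\end{equation}
where $\Gamma\subset\mathbb R$ is separated, that is, $\inf_{\omega\ne\omega'}|\omega-\omega'|>0$. Conversely, for every separated $\Gamma$ the system \eqref{Modal} has an admissible control operator and is exactly controllable.
\end{lemma}

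\begin{proof}
Optimizability implies the Hautus inequality $\Vert(i\tau-A^*)x\Vert+|B^*x|\ge c\Vert x\Vert$ for $\tau\in\mathbb R$ and $x\in D(A^*)$, with $c>0$, see \cite{WR}. So the functional $B^*$ is injective on the spectral subspace of any interval of length $c$, and this subspace has dimension at most one. Hence $A$ has an orthonormal basis of eigenvectors $e_\omega$ with simple, separated eigenvalues $i\omega$. The Hautus inequality and admissibility give $|B^*e_\omega|\asymp1$, and a diagonal scaling leads to \eqref{Modal}. The converse follows from Ingham's inequality \cite{TW}: for large $T$,
\begin{equation}
\int_0^T\Big\Vert\sum_\omega g_\omega e^{i\omega t}\Big\Vert^2\d t\asymp\sum_\omega\Vert g_\omega\Vert^2.
\label{Ingham}
\end{equation}
It holds, coordinatewise, for coefficients in any Hilbert space.
\end{proof}

From now on the system has the form \eqref{Modal}, and $\nu$ is the counting measure of $\Gamma$, which is tame. For $s\notin i\Gamma$ put $x_s=(sI-A)^{-1}B=((s-i\omega)^{-1})_\omega$. Then $\sigma\Vert x_s\Vert^2=\cP\nu(s)$ on $\mathbb C_+$.

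By \eqref{Ingham}, admissible observation operators $C$ with values in a Hilbert space $Y$ correspond to bounded families $(Ce_\omega)$. The pair $(A,C)$ is exactly observable if and only if, in addition, $\inf\Vert Ce_\omega\Vert>0$.

We call a meromorphic function on $\mathbb C$ \emph{$\Gamma$-bounded} if its poles are simple and lie in $i\Gamma$, and if it is bounded on $\{\operatorname{dist}(s,i\Gamma)\ge r\}$ for every $r>0$.

\begin{lemma}\label{lem:Transfer}
The transfer functions $G$ of the well-posed outputs of \eqref{Modal} are exactly the $\Gamma$-bounded functions. The residue of $G$ at $i\omega$ is $Ce_\omega$, and
\begin{equation}
\Vert G(s)-G(-\bar s)\Vert\lesssim\cP\nu(s),\qquad s\in\mathbb C_+.
\label{Jump}
\end{equation}
\end{lemma}

\begin{proof}
A well-posed output is given by an admissible $C$ and a function $G$ that is bounded on some half-plane $\sigma\ge\sigma_0\ge1$ and satisfies
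\begin{equation}
G(s)-G(s')=\sum_\omega Ce_\omega\Big(\frac1{s-i\omega}-\frac1{s'-i\omega}\Big).
\label{Series}
\end{equation}
This series continues $G$ to $\mathbb C\setminus i\Gamma$. Taking $s'=-\bar s$ gives \eqref{Jump}, and hence a bound on $\sigma\le-\sigma_0$. Taking $s'=\sigma_0+i\xi$ gives the required bound on $|\sigma|\le\sigma_0$.

Conversely, a $\Gamma$-bounded $G$ has bounded residues $g_\omega$. The entire function $G(s)-\sum g_\omega\kappa(s,\omega)$ is $O(\log(2+|s|))$ outside small discs around $i\Gamma$, and inside them by the maximum principle. It is therefore constant, which is \eqref{Series}.
\end{proof}

An output is \emph{regular} if $D=\lim_{\sigma\to\infty}G(\sigma)$ exists in norm. By Vitali's theorem, $G(s)\to D$ then holds uniformly as $s\to\infty$ in any sector $|\arg s|\le\theta<\pi/2$.

\begin{definition}[\cite{R93,WR}]
An admissible $K:D(A)\to\mathbb C$ is a \emph{regular feedback} if $(A,B,K)$ is a regular system and the return difference $F(s)=1-K_\Lambda(sI-A)^{-1}B$ has a bounded inverse on some right half-plane. Here $K_\Lambda$ is the Yosida extension of $K$, so that $F(\sigma)\to1$. The feedback is \emph{stabilizing} if $A_K=A+BK_\Lambda$ generates an exponentially stable semigroup.
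\end{definition}

We use the following facts from \cite{W94,Sta05}. The closed loop $u=K_\Lambda x+v$ is well-posed. Its transfer functions from $v$ to $u$ and from $v$ to $x$ are $1/F(s)$ and $x_s/F(s)$, and
\begin{equation}
(sI-A_K)^{-1}=(sI-A)^{-1}+F(s)^{-1}x_s\,K(sI-A)^{-1}
\label{Resolvent}
\end{equation}
for large $\sigma$. The transfer functions of an exponentially stable well-posed system are analytic and bounded on $\sigma>-\varepsilon$ for some $\varepsilon>0$.

\subsection{LQ-optimal control}

\begin{definition}
A \emph{performance output} is a regular output, with values in any Hilbert space, for which $(A,C)$ is exactly observable. We say that \emph{the Riccati equation holds} for this output if $\Pi D(A)\subset D(B_\Lambda^*)$ and \eqref{Riccati} is satisfied with some $\Omega\in\mathbb C\setminus\{0\}$. Here $B^*_\Lambda z=\lim_{\sigma\to\infty}\sigma\langle z,x_\sigma\rangle$, defined for those $z$ for which the limit exists.
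\end{definition}

The simplest performance output is $y=x$. For any performance output, the optimal cost is finite by exact controllability. Exact observability and well-posedness give
\begin{equation}
\Vert x(t)\Vert^2\lesssim\int_t^{t+T}|u|^2+\Vert y\Vert^2
\label{Observ}
\end{equation}
for some $T$. Therefore $\langle\Pi x,x\rangle\asymp\Vert x\Vert^2$.

We rely on Mikkola's theorem \cite[Theorem~5.9 and Corollary~7.5]{M16}, in the following form. The system has a well-posed scalar output $v$, with observation operator $N$ and transfer function $\chi$, such that $1/\chi$ is bounded on a right half-plane and every trajectory satisfies
\begin{equation}
\langle\Pi x(t),x(t)\rangle-\langle\Pi x_0,x_0\rangle+\int_0^t|u|^2+\Vert y\Vert^2=\int_0^t|v|^2 .
\label{IRE}
\end{equation}
The optimal closed loop is obtained by imposing $v=0$. By \eqref{Observ} and Datko's theorem it is exponentially stable. So $1/\chi$ is analytic and bounded on $\sigma>-\varepsilon$ for some $\varepsilon>0$. We call $\chi$ the spectral factor of the output.

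Polarize \eqref{IRE}, apply it to the state-input pairs $(e^{tA}x,0)$ and $(e^{st}x_s,e^{st})$, and differentiate at $t=0$. For $x\in D(A)$, $\sigma>0$ and $s\notin i\Gamma$ this yields
\begin{align}
2\Re\langle Ax,\Pi x\rangle+\Vert Cx\Vert^2&=|Nx|^2,\label{L1}\\
\langle\Pi Ax,x_\sigma\rangle+\sigma\langle\Pi x,x_\sigma\rangle+\langle Cx,G(\sigma)\rangle&=\overline{\chi(\sigma)}\,Nx,\label{L2}\\
2(\Re s)\langle\Pi x_s,x_s\rangle+1+\Vert G(s)\Vert^2&=|\chi(s)|^2.\label{L3}
\end{align}
The next lemma is a scalar version of results in \cite{WW,St98,M16}.

\begin{lemma}\label{lem:Equiv}
For a performance output, the following are equivalent:
\begin{enumerate}
\item[(i)] the Riccati equation holds;
\item[(ii)] $\Pi e_\omega\in D(B_\Lambda^*)$ for at least one $\omega\in\Gamma$;
\item[(iii)] $\chi_\infty=\lim_{\sigma\to\infty}\chi(\sigma)$ exists.
\end{enumerate}
In that case $|\Omega|=|\chi_\infty|$, and $-N/\chi_\infty$ is a stabilizing regular feedback.
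\end{lemma}

\begin{proof}
Clearly (i) implies (ii). We have $x_\sigma\to0$ and $G(\sigma)\to D$, and \eqref{L1} gives $|Ne_\omega|=\Vert Ce_\omega\Vert\ne0$. So (ii) implies (iii) by \eqref{L2}.

Assume (iii). Then $\chi_\infty\ne0$ because $1/\chi$ is bounded, and \eqref{L2} gives $(B^*_\Lambda\Pi+D^*C)x=\overline{\chi_\infty}Nx$. By \eqref{L1}, equation \eqref{Riccati} holds exactly when $|\Omega|=|\chi_\infty|$. The optimal feedback $-N/\chi_\infty$ has return difference $\chi/\chi_\infty$.
\end{proof}

\section{Regular feedback and the distribution of the eigenvalues}\label{sec:Stab}

\begin{definition}\label{def:Density}
A bounded measurable $w\ge0$ is a \emph{Weyl density} of $\Gamma$ if
\[
\nu([0,r])=\int_0^rw+o(r)\quad\text{and}\quad\nu([-r,0])=\int_{-r}^0w+o(r)\qquad(r\to\infty).
\]
It belongs to $A_2$ if $w>0$ a.e. and its $A_2$ constant $\sup_I\langle w\rangle_I\langle1/w\rangle_I$, taken over bounded intervals, is finite. Put
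\[
S_\pm(r,R)=\sum_{\omega\in\Gamma,\ r\le\pm\omega<R}\frac1{|\omega|}.
\]
The set $\Gamma$ is \emph{balanced} if there is a constant $L$ such that, for both signs, $S_\pm(r,R)\le L\,S_\mp(r,R)+o(1)$ as $r\to\infty$, uniformly in $R\ge2r$.
\end{definition}

Symmetric sets are balanced. Weyl densities are not unique. For instance, if $0$ is one, then so is the $A_2$ weight $(1+|\tau|)^{-1/2}$.

\begin{theorem}\label{thm:Stab}
Let $A$ be skew-adjoint with spectrum $i\Gamma$, and let $(A,B)$ be optimizable with an admissible scalar input. The following are equivalent:
\begin{enumerate}
\item[(i)] there is a stabilizing regular feedback;
\item[(ii)] $\Gamma$ is balanced and has a Weyl density in $A_2$;
\item[(iii)] for each $\alpha>0$ there is a regular feedback whose closed-loop growth bound is at most $-\alpha$.
\end{enumerate}
\end{theorem}

The proof occupies the rest of this section.

\subsection{Limit densities and Muckenhoupt weights}

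For $R\ge1$ let $\nu_R(E)=\nu(RE)/R$. Since $\nu_R(I)\lesssim|I|+1/R$, these measures lie in a set that is compact and metrizable for vague convergence. Their limit points as $R\to\infty$ are uniformly bounded functions $d\ge0$, which we call \emph{limit densities}. If $\nu_{R_j}\to d$, then
\begin{equation}
\cP\nu(R_js)=\cP\nu_{R_j}(s)\to\cP d(s),\qquad s\in\mathbb C_+.
\label{Scaling}
\end{equation}
A bounded $w\ge0$ is a Weyl density if and only if $w(R\,\cdot)-\nu_R\to0$ vaguely. It suffices to check this along $R=2^k$, because the distribution functions then converge locally uniformly.

\begin{lemma}\label{lem:HS}
Let $w\ge0$ be bounded.
\begin{enumerate}
\item[(a)] Suppose that $h\in H^\infty(\mathbb C_+)$ satisfies
\begin{equation}
w(\tau)\le\Re h(i\tau)\le|h(i\tau)|\le L\,w(\tau)\quad\text{a.e.}
\label{Sector}
\end{equation}
Then $w=0$ or $w\in A_2$, and $\cP w(r)\lesssim\langle w\rangle_I$ for $r>0$ and $I=\pm[r/2,r]$, $\pm[r,2r]$. The $A_2$ constant and the implicit constant are bounded in terms of $L$ alone.
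\item[(b)] If $w\in A_2$, then \eqref{Sector} holds for some $h\in H^\infty(\mathbb C_+)$ and some $L$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $w\ne0$. Then $\Re h\ge\cP w/\pi>0$ on $\mathbb C_+$, and $w>0$ a.e. because $h(i\tau)\ne0$ a.e. The positive harmonic function $\Re(1/h)$ dominates the Poisson integral of its boundary values, which are at least $1/(L^2w)$. Since $\Re(1/h)\le1/\Re h$, we get $\cP w\cdot\cP(1/w)\le\pi^2L^2$.

Evaluating this at $|I|+i\xi$, with $\xi$ the centre of $I$, gives the $A_2$ bound. Evaluating it at $r$ gives $\cP w(r)\lesssim1/\langle1/w\rangle_I\le\langle w\rangle_I$ for the four listed intervals.

(b) By \cite{HS,HMW}, see also \cite[Chapters IV and VI]{Ga81}, an $A_2$ weight has the form $w=\exp(u_0+\tilde v_0)$. Here $u_0,v_0$ are real and bounded, $\Vert v_0\Vert_\infty<\pi/2$, and $\tilde v_0$ is the conjugate function. A constant multiple of the outer function $\exp(\tilde v_0-iv_0)$ satisfies \eqref{Sector}.
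\end{proof}

\begin{lemma}\label{lem:Glue}
If the nonzero limit densities are in $A_2$ with a common bound $L\ge1$ for their constants, then $\Gamma$ has a Weyl density in $A_2$. If all limit densities have a common positive lower bound, then $\Gamma$ has a Weyl density bounded away from zero.
\end{lemma}

\begin{proof}
By compactness there are limit densities $d_k$ with $d_k-\nu_{2^k}\to0$. Put
\[
\varphi(\tau)=\frac1{1+|\tau|/2}-\frac1{1+|\tau|},\qquad
w_0(\tau)=\sum_{k\ge0}\varphi(2^{-k}\tau)\,d_k(2^{-k}\tau).
\]
For fixed $l\in\mathbb Z$ we have $d_{k+l}(2^{-l}\cdot)-\nu_{2^k}\to0$. Moreover $\sum_{l\in\mathbb Z}\varphi(2^{-l}\tau)=1$, locally uniformly in $\tau\neq0$. Hence $w_0$ is bounded and $w_0(2^k\cdot)-\nu_{2^k}\to0$, so $w_0$ is a Weyl density. If all $d_k\ge c$, then $w_0\ge c|\tau|/(1+|\tau|)$, and $w_0+\one_{[-1,1]}$ proves the second assertion.

For the first assertion, consider the condition
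\begin{equation}
\langle g\rangle_I^2\langle w\rangle_I\le L\langle g^2w\rangle_I\quad\text{for all bounded }g\ge0.
\label{Linear}
\end{equation}
It holds if and only if $w=0$ on $I$ or $\langle w\rangle_I\langle1/w\rangle_I\le L$. To see this, use Cauchy--Schwarz in one direction and $g=1/(w+\epsilon)$ in the other. Condition \eqref{Linear} is preserved under sums of weights.

Call $I$ \emph{remote} if $|I|\le\operatorname{dist}(0,I)$. On a remote interval each $\varphi(2^{-k}\cdot)$ varies by a factor of at most $2$. So $w_0$ satisfies \eqref{Linear} there, with constant $2L$.

It remains to deal with intervals near the origin. Let $J_j^\pm=\pm[2^j,2^{j+1})$ and $m_j^\pm=\langle w_0\rangle_{J_j^\pm}$. For $\eta>0$ put
\[
Q_k(\eta)=\Big(\sum_{0\le j<k,\ \pm}2^{j-k}(m_j^\pm+\eta)\Big)\Big(\sum_{0\le j<k,\ \pm}\frac{2^{j-k}}{m_j^\pm+\eta}\Big).
\]
Along a subsequence with $\nu_{2^k}\to d$, dominated convergence and Jensen's inequality give
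\[
\lim Q_k(\eta)\le\int_{-1}^1(d+\eta)\int_{-1}^1\frac1{d+\eta}\le4L,
\]
because $d+\eta$ satisfies \eqref{Linear}. Thus $\limsup_kQ_k(\eta)\le4L$ for every $\eta$. We can therefore choose $\eta_k\downarrow0$ so slowly that $\eta_0=1$, $\eta_{k+1}\ge\frac23\eta_k$ and $\sup_kQ_k(\eta_k)<\infty$.

Let $w=w_0+\eta_j$ on $J_j^\pm$ for $j\ge0$, and $w=w_0+1$ on $(-1,1)$. This is a Weyl density, and it satisfies \eqref{Linear} on remote intervals with constant $2L$. In particular, for $0\le j<k$,
\[
\langle1/w\rangle_{J_j^\pm}\le\frac{2L}{m_j^\pm+\eta_k},\qquad
\langle w\rangle_{J_j^\pm}\le m_j^\pm+(3/2)^{k-j}\eta_k.
\]
We sum over $j$, using $2^{-k}\le\eta_k$ and the boundedness of $m_j^\pm$ to absorb the contribution of $(-1,1)$. This gives $\langle w\rangle_I\langle1/w\rangle_I\lesssim Q_k(\eta_k)$ for $I=[-2^k,2^k]$, $k\ge1$. An interval that is not remote lies either in such an interval of comparable length, or in $(-1,1)$, where $w\asymp1$. Hence $w\in A_2$.
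\end{proof}

\subsection{Necessity}

\begin{proposition}\label{prop:Nec}
If there is a stabilizing regular feedback, then the nonzero limit densities are in $A_2$ with a common bound, and $\Gamma$ is balanced.
\end{proposition}

\begin{proof}
The return difference $F$ is $\Gamma$-bounded. The function $M=1/F$ is analytic and bounded on $\sigma>-\varepsilon$ for some $\varepsilon\in(0,1)$. Since $M(s)x_s$ is analytic there too, $M$ vanishes on $i\Gamma$.

\emph{Step 1: an inner function.} Let $\Theta=F^\#/F$. It is unimodular on the imaginary axis, so its singularities in $i\Gamma$ are removable. It is bounded on $\sigma>-\varepsilon$ outside small discs around $i\Gamma$, and hence also inside them. By the Phragm\'en--Lindel\"of principle, $|\Theta|\le1$ on $\mathbb C_+$. Since $\Theta\Theta^\#=1$, it has no zeros in $|\sigma|<\varepsilon$.

We claim that $\sup_{\omega\in\Gamma}|\Theta(\varepsilon/2+i\omega)|<1$. Otherwise, by Montel's theorem, there are $\omega_j\in\Gamma$ such that $M(\cdot+i\omega_j)$ and $\Theta(\cdot+i\omega_j)$ converge locally uniformly on $\sigma>-\varepsilon$ to limits $M_\infty$ and $\Theta_\infty$ with $|\Theta_\infty(\varepsilon/2)|=1$. Then $\Theta_\infty$ is constant. The identity $M_\infty=\Theta_\infty M_\infty^\#$ on $|\sigma|<\varepsilon$ extends $M_\infty$ to a bounded entire function. Since $M_\infty(0)=0$, this function vanishes identically. That contradicts the boundedness of $F$ on $\sigma\ge1$.

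By the claim and Harnack's inequality in $0<\sigma<\varepsilon$, the function $-\log|\Theta(\varepsilon/2+i\tau)|$ has a positive lower bound on disjoint intervals of fixed length centred at the points of $\Gamma$. The Poisson inequality for $\log|\Theta|$ on $\sigma>\varepsilon/2$ gives $-\log|\Theta|\gtrsim\cP\nu$ on $\sigma\ge1$. As $\cP\nu$ is bounded there,
\begin{equation}
1-|\Theta(s)|\gtrsim\cP\nu(s),\qquad\sigma\ge1.
\label{Lower}
\end{equation}

\emph{Step 2: use of regularity.} Put $g(s)=F(s)-F(-\bar s)$ and $q=F-F^\#$. The function $q$ is analytic on $\mathbb C_+$, with $\Re q=\Re g$ and $\Im q=2\Im F-\Im g$. By \eqref{Jump} and \eqref{Lower},
\[
|g|\lesssim\cP\nu,\qquad\Re(g/F)\ge1-|\Theta|\gtrsim\cP\nu\qquad(\sigma\ge1).
\]
Since $F\to1$ in sectors, there are $c_0,c_1>0$ with the following property. For every $\theta<\pi/2$ and all sufficiently large $s$ with $|\arg s|\le\theta$,
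\begin{equation}
c_0\cP\nu(s)\le\Re q(s)\le c_1\cP\nu(s),\qquad|q(s)|\le c_1\cP\nu(s)+o(1).
\label{Key}
\end{equation}
The constants $c_0$ and $c_1$ do not depend on $\theta$.

\emph{Step 3: limit densities.} Let $\nu_{R_j}\to d$. Along a subsequence, $q(R_j\,\cdot)$ converges to some $h\in H^\infty(\mathbb C_+)$. By \eqref{Scaling} and \eqref{Key}, $c_0\cP d\le\Re h\le|h|\le c_1\cP d$. Passing to boundary values, $h/(\pi c_0)$ satisfies \eqref{Sector} with $w=d$ and $L=c_1/c_0$. Lemma~\ref{lem:HS}(a) gives the first assertion. Applied to all limit densities, it also gives, for either sign,
\begin{equation}
\cP\nu(r)\lesssim\min\{S_\pm(r/2,r),\,S_\pm(r,2r)\}+o(1).
\label{Doubling}
\end{equation}

\emph{Step 4: balance.} Let $R\ge2r$ and $p=\cP\nu(r)+\cP\nu(R)$. For $|\theta|<\pi/2$ and $\omega\ne0$,
\[
\int_0^\infty\frac{\cos\theta\,\d t}{|te^{i\theta}-i\omega|^2}=\frac{\pi/2+\theta\operatorname{sgn}\omega}{|\omega|}.
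\]
The integrand is $O_\theta(1/(t^2+\omega^2))$. So the integral over $[r,R]$ equals the value above if $r\le|\omega|<R$, and $0$ otherwise, up to an error $O_\theta\big(\frac r{r^2+\omega^2}+\frac R{R^2+\omega^2}\big)$. Summing over $\Gamma$,
\begin{equation}
\int_r^R\cP\nu(te^{i\theta})\frac{\d t}t=\Big(\frac\pi2+\theta\Big)S_+(r,R)+\Big(\frac\pi2-\theta\Big)S_-(r,R)+O_\theta(p).
\label{Ray}
\end{equation}

Let $\theta>0$, and apply Cauchy's theorem to $q(s)/s$ on $\{r\le|s|\le R,\ |\arg s|\le\theta\}$. By \eqref{Key} and Harnack's inequality, the two arcs contribute $O_\theta(p)+o(1)$. We take real parts. On the upper ray we use the lower bound in \eqref{Key}, and on the lower ray the upper bound. With \eqref{Ray} we obtain
\[
c_0\frac\pi2S_+(r,R)\le c_1\Big(\frac\pi2-\theta\Big)S_+(r,R)+c_1\pi S_-(r,R)+O_\theta(p)+o(1).
\]
Fix $\theta$ with $c_1(\pi/2-\theta)\le c_0\pi/4$. By \eqref{Doubling}, $p\lesssim S_-(r,R)+o(1)$. Therefore $S_+(r,R)\lesssim S_-(r,R)+o(1)$. Exchanging the rays gives the other inequality.
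\end{proof}

\subsection{Sufficiency}

We shall move each eigenvalue $i\omega$ to $i\omega-z_\omega$, where $z_\omega=\delta_\omega+i\beta_\omega$. Stability will come from $\inf\delta_\omega>0$, well-posedness from a bound on $\cC(\beta\nu)$, and regularity from the convergence of $\cC(z\nu)(\sigma)$. The difficulty is to achieve all three at once.

A tame measure $\rho$ is called \emph{negligible} if $\rho([0,r])$ and $\rho([-r,0])$ are $o(r)$.

\begin{lemma}\label{lem:Cauchy}
Let $\rho$ be tame.
\begin{enumerate}
\item[(a)] For $0<r<R$,
\[
\Big|\cC\rho(r)-\cC\rho(R)-i\int_{r\le|\tau|<R}\frac{\d\rho}\tau\Big|\lesssim\cP|\rho|(r)+\cP|\rho|(R).
\]
\item[(b)] If $\rho$ is negligible and $\int_{1\le|\tau|<2^k}\d\rho/\tau$ converges as $k\to\infty$, then $\cC\rho(s)$ has a finite limit as $s\to\infty$ in the sector $|\xi|\le\sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $|\xi|\le\sigma$ and $r\le|s|<2r$, let $H(\tau)=(s-i\tau)^{-1}-i\tau^{-1}\one_{|\tau|\ge r}$. Then $|H(\tau)|\lesssim r/(r^2+\tau^2)$, which gives (a). For $r=2^k$,
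\[
\cC\rho(s)=\text{const}-i\int_{1\le|\tau|<2^k}\frac{\d\rho}\tau+\int H\,\d\rho.
\]
The function $H$ has two jumps of size $1/r$, and elsewhere $|H'(\tau)|\lesssim r/(r+|\tau|)^3$. If $\rho$ is negligible, integration by parts shows that $\int H\,\d\rho\to0$.
\end{proof}

\begin{lemma}\label{lem:Local}
Let $r\ge1$, and let $\Gamma_0$ be a nonempty subset of $\Gamma\cap[r,2r]$ or of $\Gamma\cap[-2r,-r]$. There are real numbers $\gamma_\omega$, $\omega\in\Gamma_0$, such that
\[
\sum_{\Gamma_0}\frac{\gamma_\omega}\omega=\sum_{\Gamma_0}\frac1\omega,\qquad
|\gamma_\omega|\lesssim1,\qquad
\Big|\sum_{\Gamma_0}\frac{\gamma_\omega}{s-i\omega}\Big|\lesssim1\quad(\sigma\ge1).
\]
The constants depend only on $\Gamma$.
\end{lemma}

\begin{proof}
Write
\[
\psi(s)=\prod_{\Gamma_0}\Big(1+\frac1{s-i\omega}\Big)=1+\sum_{\Gamma_0}\frac{p_\omega}{s-i\omega}.
\]
Expansion at infinity gives $\sum p_\omega=n$, where $n=\#\Gamma_0\lesssim r$. For real $\delta$ we have
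\begin{equation}
\Big|1+\frac\delta{s-i\omega}\Big|^2=1+\frac{2\sigma\delta+\delta^2}{|s-i\omega|^2}.
\label{Factor}
\end{equation}
Hence $|p_\omega|\lesssim1$, and $|\psi|\lesssim1$ on $|\sigma|\ge1$. It follows that $\psi_0=(\psi-\psi^\#)/2=\sum\Re p_\omega/(s-i\omega)$ is uniformly bounded on $\sigma\ge1$.

Put $a=n^{-1}\sum_{\Gamma_0}1/\omega$, so that $|a|\le1/r$, and let $\gamma_\omega=a\omega\Re p_\omega$. The first two properties are immediate. The sum in the third equals $ia(n-s\psi_0(s))$, which is bounded for $|s|\le4r$. For $|s|>4r$, each of its $n$ terms is $O(1/r)$.
\end{proof}

\begin{proposition}\label{prop:Shifts}
Let $\Gamma$ be balanced, let $w$ be a Weyl density, and let $h\in H^\infty(\mathbb C_+)$ satisfy \eqref{Sector}. Then there is a bounded family $z_\omega=\delta_\omega+i\beta_\omega$ such that $\inf\delta_\omega>0$, $\cC(\beta\nu)$ is bounded on $\sigma\ge1$, and $\cC(z\nu)(\sigma)$ has a finite limit as $\sigma\to\infty$. If $h$ is a real constant, one can take $\beta=0$.
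\end{proposition}

\begin{proof}
Let $f(\tau)=\overline{h(i\tau)}$. Cauchy's theorem gives $\cC f=0$ and $\cC\bar f=2\pi(h-h(1))$. In particular, $\cC(\Im f)$ is bounded on $\mathbb C_+$. We approximate $f$ by a measure carried by $\Gamma$.

\emph{Step 1: matching moments.} For $k\ge0$, divide each block $J_k^\pm=\pm[2^k,2^{k+1})$ into $n_k$ cells of length $\ell_k=2^k/n_k$. Write $w(I)=\int_Iw$. Since $\nu(I)-w(I)=o(2^k)$ uniformly over intervals $I\subset J_k^\pm$, we can let $n_k\to\infty$ so slowly that $n_0=1$, $n_k\le n_{k+1}\le2n_k$ and
\[
\sum_{\text{cells }I\subset J_k^\pm}|\nu(I)-w(I)|=o(\ell_k).
\]
A cell is \emph{good} if $0<w(I)/2\le\nu(I)\le2w(I)$, and \emph{bad} otherwise. A bad cell satisfies $\nu(I)+w(I)\le3|\nu(I)-w(I)|$. So the bad cells in $J_k^\pm$ have total $(\nu+w)$-mass $o(\ell_k)$.

On a good cell $I$, take $\gamma$ from Lemma~\ref{lem:Local} for $\Gamma\cap I$, and set
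\[
z_I=\int_I\frac{f\,\d\tau}\tau\Big/\int_I\frac{\d\nu}\tau,\qquad
z^0_\omega=\Re z_I+i\gamma_\omega\Im z_I\quad(\omega\in\Gamma\cap I).
\]
By \eqref{Sector}, $\Re z_I\gtrsim1$ and $|z_I|\lesssim1$. For all other $\omega$ set $z^0_\omega=1$. The tame measure $\rho^0=z^0\nu-f$ satisfies
\begin{equation}
\int_I\frac{\d\rho^0}\tau=0\quad\text{for every good cell }I.
\label{Moment}
\end{equation}
This implies $|\rho^0(I)|\lesssim\ell_k^2/2^k$ for good cells in $J_k^\pm$. Hence the $\rho^0$-measure of any subinterval of $J_k^\pm$ is $O(\ell_k)=o(2^k)$, and $\rho^0$ is negligible.

\emph{Step 2: removing the accumulated error.} Let
\[
E_k=\int_{J_k^+\cup J_k^-}\frac{\d\rho^0}\tau,\qquad a_k^\pm=S_\pm(2^k,2^{k+1}).
\]
Only bad cells contribute to $E_k$, so $E_k\to0$. However, $\sum E_k$ may diverge. Lemma~\ref{lem:Cauchy}(a), applied to $f$, gives
\[
\Big|\sum_{k=p}^qE_k\Big|\lesssim\sum_{k=p}^q(a_k^++a_k^-)+\cP w(2^p)+\cP w(2^{q+1}).
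\]
By Lemma~\ref{lem:HS}(a) and the Weyl law, the last two terms are $\lesssim a_p^++a_q^++o(1)$. Now we use that $\Gamma$ is balanced. There are $L_1\ge2$, $k_0$ and a nonincreasing sequence $\epsilon_k\to0$ such that, for each sign and $q\ge p\ge k_0$,
\begin{equation}
|E_p|\le\epsilon_p,\qquad\Big|\sum_{k=p}^qE_k\Big|\le L_1\sum_{k=p}^qa_k^\pm+\epsilon_p.
\label{Drift0}
\end{equation}
With $b_k^\pm=\min\{a_k^\pm,\epsilon_k\}$, this improves to
\begin{equation}
\Big|\sum_{k=p}^qE_k\Big|\le L_1\sum_{k=p}^qb_k^\pm+\epsilon_p.
\label{Drift}
\end{equation}
Indeed, fix the sign and call $k$ \emph{thick} if $a_k^\pm\ge\epsilon_k$. For thick $k$ we have $|E_k|\le b_k^\pm$. Apply \eqref{Drift0} to each maximal run of other indices in $[p,q]$. A run that does not begin at $p$ follows a thick index $k$, and its error term is $\epsilon_{k+1}\le b_k^\pm$. This proves \eqref{Drift}.

Put $T_{k_0}=0$ and $T_{k+1}=T_k+\Re E_k+t_k$, where $t_k\in[-L_1b_k^-,L_1b_k^+]$ is chosen to minimize $|T_{k+1}|$. We show that $T_k$ converges. If $T_{k+1}>0$, then $t_k=-L_1b_k^-$. So by \eqref{Drift},
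\[
T_{p+1},\dots,T_{q+1}>0\quad\Longrightarrow\quad T_{q+1}\le T_p+\epsilon_p,
\]
and the symmetric statement holds for negative values. If $T_k$ is eventually positive or eventually negative, this implies that its upper and lower limits are finite and equal. Otherwise, taking for $p$ the last index before each run of one sign, it implies $T_k\to0$.

In the same way we find real $t_k'$ with $|t'_k|\le L_1b_k^+$ such that $\sum(\Im E_k+t_k')$ converges. We now modify $z^0$ for every $k\ge k_0$ as follows.
\begin{itemize}
\item If $\pm t_k>0$, add $|t_k|/a_k^\pm$ to $z^0_\omega$ for $\omega\in J_k^\pm$.
\item If $t'_k\ne0$, add $i\gamma_\omega t_k'/a_k^+$ for $\omega\in J_k^+$, with $\gamma$ from Lemma~\ref{lem:Local} for $\Gamma\cap J_k^+$.
\end{itemize}
The resulting family $z$ is bounded, and no real part has decreased. The error $E_k$ has become $E_k+t_k+it_k'$. Since $\nu(J_k^\pm)\le2^{k+1}a_k^\pm$, the modification has total variation $O(2^k\epsilon_k)$ on $J_k^\pm$.

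Thus $\rho=z\nu-f$ and $\Im\rho$ satisfy the hypotheses of Lemma~\ref{lem:Cauchy}(b). Consequently $\cC(z\nu)=\cC\rho$ converges along the real axis, and $\cC(\beta\nu)=\cC(\Im\rho)+\cC(\Im f)$ is bounded on $\sigma\ge\max\{1,|\xi|\}$. If $h$ is a real constant, all imaginary parts in the construction vanish.

\emph{Step 3: the bound outside the sector.} Let $1\le\sigma<|\xi|$. We may assume $\xi\in J_k^\pm$ with $k\ge1$, since the remaining points form a bounded set. Put $V=J_{k-1}^\pm\cup J_k^\pm\cup J_{k+1}^\pm$ and $\ell=\ell_k$. For any tame $\lambda$, and even for $1\le\sigma\le2|\xi|$,
\begin{equation}
\cC\lambda(s)=\cC\lambda(|\xi|+i\xi)+\int_V\frac{\d\lambda(\tau)}{s-i\tau}+O(1).
\label{Localize}
\end{equation}
Indeed, outside $V$ the two kernels differ by at most $|\xi|/|\tau-\xi|^2$, and $|\lambda|(V)\lesssim|\xi|$.

It therefore suffices to bound $\int_V\beta\,\d\nu/(s-i\tau)$. By Lemma~\ref{lem:Local}, the modifications from Step 2 contribute $O(1)$, so we may replace $\beta$ by $\Im z^0$. The cells in $V$ have lengths between $\ell/2$ and $2\ell$. Only boundedly many are at distance less than $\ell$ from $\xi$, and each of them contributes $O(1)$, again by Lemma~\ref{lem:Local}.

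Let $V'$ be the union of the other cells. The derivative of $\tau/(s-i\tau)$ with respect to $\tau$ is $s/(s-i\tau)^2$. So for a good cell $I\subset V'$, \eqref{Moment} gives
\[
\Big|\int_I\frac{\d\Im\rho^0}{s-i\tau}\Big|
=\Big|\int_I\frac\tau{s-i\tau}\,\frac{\d\Im\rho^0}\tau\Big|
\lesssim\frac{\ell^2}{\operatorname{dist}(\xi,I)^2}.
\]
These bounds have sum $O(1)$. The bad cells in $V'$ have total $|\rho^0|$-mass $O(\ell)$, so they also contribute $O(1)$. Hence
\[
\int_{V'}\frac{\Im z^0\,\d\nu}{s-i\tau}
=\int_{V'}\frac{\Im f\,\d\tau}{s-i\tau}+O(1)
=\int_V\frac{\Im f\,\d\tau}{s+\ell-i\tau}+O(1).
\]
The last integral is bounded, by \eqref{Localize} with $\lambda=\Im f$ at the point $s+\ell$.
\end{proof}

\begin{lemma}\label{lem:Product}
Let $z=\delta+i\beta$ be bounded, let $0<\alpha<\inf\delta_\omega$, and let $\cC(\beta\nu)$ be bounded on $\sigma\ge1$. Then
\[
F_z(s)=\prod_{\omega\in\Gamma}\Big(1+\frac{z_\omega}{s-i\omega}\Big)\exp\Big(-\frac{z_\omega}{1-i\omega}\Big)
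\]
is $\Gamma$-bounded and has a pole at every point of $i\Gamma$. Moreover $1/F_z$ is bounded on $\sigma\ge-\alpha$, and $F_z(\sigma)=\exp(\cC(z\nu)(\sigma)+o(1))$.
\end{lemma}

\begin{proof}
Let $\sigma_0=1+2\sup|z_\omega|$. For $|s-i\omega|\ge\sigma_0$, the logarithm of the factor with index $\omega$ is $z_\omega\kappa(s,\omega)+O(|s-i\omega|^{-2})$. So the product converges, and
\[
\log F_z(s)=\sum_\omega z_\omega\kappa(s,\omega)+O(1/|\sigma|),\qquad|\sigma|\ge\sigma_0.
\]
For $\sigma\ge\sigma_0$ the real part of the sum is $\cP(\delta\nu)(s)-\cP(\delta\nu)(1)-\Im\cC(\beta\nu)(s)$, which is bounded. Replacing $s$ by $-\bar s$ changes the sum by $O(\cP\nu(s))$. Thus $|F_z|\asymp1$ on $|\sigma|\ge\sigma_0$.

For $|\sigma|\le\sigma_0$, compare $F_z(s)$ with $F_z(\sigma_0+i\xi)$ factor by factor. If $|\omega-\xi|\ge\sigma_0$, the quotient of the factors is $\exp O(|\omega-\xi|^{-2})$. Therefore
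\[
|F_z(s)|\asymp\prod_{|\omega-\xi|<\sigma_0}\frac{|s-i\omega+z_\omega|}{|s-i\omega|}.
\]
This product has boundedly many factors, and the remaining assertions follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:Stab}]
Clearly (iii) implies (i). By Proposition~\ref{prop:Nec} and Lemma~\ref{lem:Glue}, (i) implies (ii).

Assume (ii) and let $\alpha\ge1$. Lemma~\ref{lem:HS}(b) and Proposition~\ref{prop:Shifts} provide a family $z$. After multiplying it by a positive constant, we have $\inf\delta_\omega>\alpha$. By Lemma~\ref{lem:Product}, $F_z(\sigma)$ has a nonzero limit. Divide $F_z$ by this limit to obtain $F$, and let $r_\omega\neq0$ be the residue of $F$ at $i\omega$. By Lemma~\ref{lem:Transfer}, $Ke_\omega=-r_\omega$ defines a regular feedback with return difference $F$.

The right-hand side of \eqref{Resolvent} is analytic and bounded on $\sigma>-\alpha$ outside small discs around $i\Gamma$. Near $i\omega$ we have $1/F(s)=(s-i\omega)/r_\omega+O(|s-i\omega|^2)$. So the two terms of \eqref{Resolvent} have the principal parts $\pm\langle\cdot,e_\omega\rangle e_\omega/(s-i\omega)$, which cancel. By the maximum principle the bound also holds in the discs. Hence the resolvent of $A_K$ exists and is bounded on $\sigma>-\alpha$. The Gearhart--Pr\"uss theorem gives (iii).
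\end{proof}

\section{Riccati equations and spectral factorization}\label{sec:Riccati}

We first show that the products $F_\delta$ with real shifts are spectral factors of LQ problems.

\begin{proposition}\label{prop:Inverse}
Let $\delta$ be real and bounded, with $\inf\delta_\omega>0$. There is a performance output with $D=0$ whose spectral factor is a constant multiple of $F_\delta$.
\end{proposition}

\begin{proof}
Enumerate $\Gamma=\{\omega_1,\omega_2,\dots\}$, write $\delta_n=\delta_{\omega_n}$, and define $G=(G_n)_n$ by
\[
G_n(s)=\frac{\delta_n}{s-i\omega_n}\prod_{j<n}\Big(1+\frac{\delta_j}{s-i\omega_j}\Big).
\]
By \eqref{Factor}, the partial products are uniformly bounded on $\operatorname{dist}(s,i\Gamma)\ge r$. There we have $\Vert G(s)\Vert_{\ell^2}\lesssim\Vert x_s\Vert$. So $G$ is $\Gamma$-bounded and $G(\sigma)\to0$. The $n$-th component of its residue at $i\omega_n$ has modulus at least $\delta_n$. By Lemma~\ref{lem:Transfer}, $G$ is the transfer function of a performance output.

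By \eqref{L3} and a telescoping sum,
\[
|\chi(i\tau)|^2=1+\Vert G(i\tau)\Vert^2=\prod_n\Big(1+\frac{\delta_n^2}{(\tau-\omega_n)^2}\Big)=\text{const}\cdot|F_\delta(i\tau)|^2.
\]
Thus $\chi/F_\delta$ has constant modulus on the imaginary axis, and its singularities in $i\Gamma$ are removable. Both $\chi$ and $F_\delta$ are $\Gamma$-bounded, with reciprocals bounded on some half-plane $\sigma>-\varepsilon$. So $\chi/F_\delta$ and its reciprocal belong to $H^\infty(\mathbb C_+)$, and the quotient is constant.
\end{proof}

\begin{theorem}\label{thm:Riccati}
Let $A$ be skew-adjoint with spectrum $i\Gamma$, and let $(A,B)$ be optimizable with an admissible scalar input. Consider the cost \eqref{Cost} for performance outputs, that is, for regular and exactly observable outputs.
\begin{enumerate}
\item[(a)] The Riccati equation \eqref{Riccati} holds with $\Omega^*\Omega\ne1+D^*D$ for some performance output if and only if $\Gamma$ has a Weyl density bounded away from zero.
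\item[(b)] It holds with $\Omega^*\Omega=1+D^*D$ for some performance output if and only if $0$ is a Weyl density and $\Gamma$ is balanced.
\item[(c)] It holds for every performance output if and only if $\sum_{\omega\in\Gamma}(1+|\omega|)^{-1}<\infty$.
\end{enumerate}
Whenever it holds, every limit density $d$ satisfies, in the coordinates \eqref{Modal},
\begin{equation}
2\pi\Vert\Pi^{-1}\Vert^{-1}d(\tau)\le\Omega^*\Omega-1-D^*D\le2\pi\Vert\Pi\Vert\,d(\tau)\quad\text{for a.e. }\tau.
\label{Gap}
\end{equation}
Whenever it fails, $B_\Lambda^*\Pi$ is undefined on every eigenvector of $A$.
\end{theorem}

\begin{proof}
The last assertion is part of Lemma~\ref{lem:Equiv}.

Suppose that the equation holds, and put $\Delta=|\Omega|^2-1-\Vert D\Vert^2$. By \eqref{L3},
\[
2\Vert\Pi^{-1}\Vert^{-1}\cP\nu(s)\le|\chi(s)|^2-1-\Vert G(s)\Vert^2\le2\Vert\Pi\Vert\,\cP\nu(s),\qquad s\in\mathbb C_+.
\]
Replace $s$ by $R_js$, where $\nu_{R_j}\to d$. The middle term tends to $\Delta$, because $\chi$ and $G$ are regular. Using \eqref{Scaling} and passing to boundary values, we obtain \eqref{Gap}. In particular $\Delta\ge0$.

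If $\Delta>0$, Lemma~\ref{lem:Glue} gives a Weyl density bounded away from zero. If $\Delta=0$, all limit densities vanish, so $0$ is a Weyl density. In addition $\Gamma$ is balanced, by Lemma~\ref{lem:Equiv} and Proposition~\ref{prop:Nec}. This proves necessity in (a) and (b).

Conversely, let $w$ be a Weyl density bounded away from zero. Then $S_\pm(r,R)\asymp\log(R/r)$ for large $r$ and $R\ge2r$, so $\Gamma$ is balanced. Apply Proposition~\ref{prop:Shifts} with the constant $h=\Vert w\Vert_\infty$. Under the condition in (b), apply it with $w=h=0$. In both cases we get a real family $\delta$ for which $F_\delta(\sigma)$ converges. By Proposition~\ref{prop:Inverse} and Lemma~\ref{lem:Equiv}, the Riccati equation holds for some performance output. By \eqref{Gap}, we have $\Delta>0$ in the first case and $\Delta=0$ in the second.

It remains to prove (c). If the series converges, then for every performance output
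\[
\chi(\sigma)=\chi(1)+\sum_\omega\kappa(\sigma,\omega)Ne_\omega
\]
has a limit by dominated convergence, and Lemma~\ref{lem:Equiv} applies.

Suppose that the series diverges, say over $\omega>0$; the other case is symmetric. Let $\delta=1$ and $\delta'=1+\one_{\omega>0}$. By Lemma~\ref{lem:Product}, a continuous branch of the argument of $F_{\delta'}(\sigma)/F_\delta(\sigma)$ equals
\[
\sum_{\omega>0}\Big(\frac\omega{\sigma^2+\omega^2}-\frac\omega{1+\omega^2}\Big)+o(1),
\]
which tends to $-\infty$. Both products are bounded away from zero, so they cannot both converge. By Proposition~\ref{prop:Inverse} and Lemma~\ref{lem:Equiv}, the Riccati equation fails for one of the two associated outputs.
\end{proof}

\section{Examples separating the spectral conditions}\label{sec:Ex}

\subsection{The transport equation}

Consider $\partial_tz=-\partial_\zeta z$ on $(0,1)$ with $z(0,t)=z(1,t)+u(t)$. This system belongs to the class of \cite{HJZ}. Here $\Gamma=2\pi\mathbb Z$, and the only limit density is $1/(2\pi)$. So \eqref{Gap} becomes
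\[
\Vert\Pi^{-1}\Vert^{-1}\le\Omega^*\Omega-1-D^*D\le\Vert\Pi\Vert.
\]
For the exactly observable boundary outputs of \cite{HJZ}, $\Pi$ is multiplication by a number $\Pi_d>0$. Both bounds are then attained, and we recover their formula $\Omega^*\Omega=1+D^*D+\Pi_d$. By Theorem~\ref{thm:Riccati}(b), no choice of performance output removes the additional term.

\subsection{A family of oscillators}

For $\gamma\ge0$ let $w_\gamma(\tau)=|\sin\log|\tau||^\gamma$, and define $\omega_n>0$ by $\int_0^{\omega_n}w_\gamma=n$. Consider, in the energy space,
\[
\ddot q_n+\omega_n^2q_n=u,\qquad n\ge1.
\]
The variables $\dot q_n\pm i\omega_nq_n$ satisfy \eqref{Modal} with $\Gamma=\{\pm\omega_n\}$. This set is symmetric and has gaps at least $1$. So the system is exactly controllable and $\Gamma$ is balanced, for every $\gamma$.

The function $w_\gamma$ is a Weyl density. Since $w_\gamma(e^\pi\tau)=w_\gamma(\tau)$, it is also a limit density. Near each of its zeros $\tau_0\neq0$ it is comparable to $|\tau-\tau_0|^\gamma$. Together with the dilation invariance, this shows that $w_\gamma\in A_2$ exactly when $\gamma<1$. Theorems~\ref{thm:Stab} and~\ref{thm:Riccati} and Proposition~\ref{prop:Nec} give three regimes.
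\begin{itemize}
\item For $\gamma=0$, the Riccati equation holds for some performance outputs, but not for all.
\item For $0<\gamma<1$, regular feedback achieves every decay rate. Yet the Riccati equation fails for every performance output, so none of the corresponding optimal feedbacks is regular.
\item For $\gamma\ge1$, no regular feedback is stabilizing.
\end{itemize}

\subsection{A Schr\"odinger equation}

On $\mathrm L^2(0,\infty)$, consider
\[
\partial_tz=i\Big(-\partial_\zeta(\zeta\partial_\zeta z)+\frac\zeta4z\Big),\qquad
\lim_{\zeta\to0}\zeta\partial_\zeta z(\zeta,t)=-iu(t).
\]
We interpret this equation by testing against the orthonormal Laguerre functions $e^{-\zeta/2}L_n(\zeta)$, which equal $1$ at $\zeta=0$. The result is \eqref{Modal} with $\Gamma=\{n+\frac12:n\ge0\}$. This set is not balanced, so the Riccati equation fails for every performance output.

For $y=z$ the failure can be computed. The Popov function is
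\[
\Phi(\tau)=|\chi(i\tau)|^2=1+\sum_{n\ge0}\frac1{(\tau-n-\frac12)^2},
\]
and hence
\[
\log\Phi(\tau)=\one_{\tau>0}\log\Big(1+\frac{\pi^2}{\cos^2\pi\tau}\Big)+O\Big(\frac1{1+|\tau|}\Big).
\]
The periodic function on the right has mean $2m$, where $m=\log(\pi+\sqrt{1+\pi^2})$.

The function $1/\chi$ is outer. Indeed, it is bounded and zero-free on $\mathbb C_+$, analytic across the imaginary axis, and bounded away from zero on $\sigma\ge1$. So $\log\chi=\cC(\log\Phi)/(2\pi)+\text{const}$. Lemma~\ref{lem:Cauchy}(b) applies to $\log\Phi-2m\one_{\tau>0}$, and $\cC\one_{\tau>0}(\sigma)=-i\log\sigma$. With \eqref{L2} we conclude that
\[
\chi(\sigma)=(c+o(1))\,\sigma^{-im/\pi},\qquad
B^*\sigma(\sigma I-A^*)^{-1}\Pi e_\omega=(c_\omega+o(1))\,\sigma^{im/\pi},
\]
where $c$ and $c_\omega$ are nonzero. The expression that should define $B_\Lambda^*\Pi e_\omega$ stays bounded, but winds around the origin infinitely often.

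\section{Perspectives}\label{sec:Persp}

Our results are limited to one input and to skew-adjoint generators. With several inputs the return difference is a matrix, so the series corrected in Step 2 of Proposition~\ref{prop:Shifts} would become a noncommutative product. We do not know what replaces the balance condition. For generators that are not skew-adjoint, stable eigenvalues may be moved in order to compensate for the displacement of unstable ones. This suggests a criterion involving two densities, which remains to be found.

\end{document}
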